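# Exact Debiasing and Minimax Rates in Power Spectrum Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor model of Andén and Singer, each of $n$ signals on a window of $N^d$ samples is a random combination of a few stationary sources. They estimate the covariance of the individual power spectra with error $O(n^{-1/2}+N^{-1/2})$. We replace their asymptotic bias correction by an exact one, whose condition number is at most $21$ for all $N\ge3$ and all $d$. For Gaussian sources, this gives an unbiased estimator of the covariance of the windowed spectra with error $O(n^{-1/2})$, uniformly in $N$. For the unwindowed spectra, we find the minimax rates for the covariance, the factor subspace and the individual spectra, jointly in $n$, $N$ and the strength of the factors. For factors of fixed strength, the same rates hold for non-Gaussian sources with four moments.

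## I. Introduction

To whiten a collection of images, such as those of cryo-electron microscopy, one needs a noise power spectrum for each image. A single image may be too small to determine it, so information must be shared across the collection. Andén and Singer [1] do this with the model
$$X[i]=\sum_{l=1}^r a_lZ_l[i],\qquad i\in\mathbb Z^d, \tag{1}$$
in which the $Z_l$ are independent linear fields and the $a_l$ are random. Given the coefficients, the spectrum of $X$ lies in the span of the $r$ source spectra. They recover this span from the covariance of the conditional spectra. Their main theorem states that a corrected covariance of $n$ periodograms has expected entrywise error $O(n^{-1/2}+N^{-1/2})$.

To our knowledge, this remains the best guarantee for (1). It does not tend to zero for many short signals, or for a few long ones. It gives no rate for the individual spectra, and it is uninformative when the signals differ only slightly.

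Other approaches to replicated spectra use mixed effects or a shared basis for the log-spectra [2], [3], or principal components of sample covariance matrices [4]. Sharp rates are known in functional principal component analysis [5]–[7], most recently with their dependence on the eigenvalues [7]. That theory assumes point evaluations with independent errors. The errors of a periodogram are correlated across frequencies, and the correlations depend on the unknown spectrum.

We improve the theorem of [1] in three ways.

First, we remove its term in $N$ for everything the window can see. The mean of the periodogram, which we call the windowed spectrum, encodes the covariance matrix of the observed samples and is all that whitening requires. For Gaussian sources we estimate the covariance of the windowed spectra without bias and with entrywise error $O(n^{-1/2})$, for every $N\ge3$. For general sources, the error averaged over frequency is $O(n^{-1/2}+N^{-d})$.

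Second, we treat the unwindowed spectra under kernel decay of any order $\beta>0$, where [1] has $\beta=1/2$. We obtain the rate $n^{-1/2}+N^{-\beta}$ and show that the term $n^{-1/2}$ does not affect the subspace. For factors of fixed strength, the subspace is estimated at the rate
$$(nN^d)^{-\beta/(2\beta+d)}+N^{-\beta}.$$
We also give rates for weak factors and for the individual spectra.

Third, we prove matching lower bounds. In particular, the term $N^{-1/2}$ cannot be removed for the unwindowed target under the assumptions of [1].

Section II constructs the exact correction for one signal. Section III applies it to the factor model and proves the upper bounds. Section IV contains the lower bounds.

## II. Estimation from a Single Signal

Let $\Omega=\{1,\dots,N\}^d$ be the window, $p=N^d$ its size, and $\Lambda=\Omega-\Omega$ the set of observed lags. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For sequences $f,g$ and an array $H$, put
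$$f\cdot g=\sum_uf[u]g[u],\qquad H(f,g)=\sum_{u,v}H[u,v]f[u]g[v],\qquad \|f\|_{(\beta)}=\sum_u(1+|u|)^\beta|f[u]|.$$
The last norm is submultiplicative under convolution.

**Definition 1.** Let $\beta\ge0$ and $B\ge3$. A field $Z=\psi*W$ is *$(\beta,B)$-linear* if $\|\psi\|_{(\beta)}\le B$ and the $W[i]$ are i.i.d. with mean $0$, variance $1$ and fourth moment at most $B$.

The autocovariance $R$ of such a field satisfies $\|R\|_{(\beta)}\le B^2$. Its power spectrum is $P(\xi)=e_\xi\cdot R$, where $e_\xi[u]=\cos2\pi\langle\xi,u\rangle$ and $\xi\in[-1/2,1/2]^d$. Unless stated otherwise, constants $c,C>0$ depend only on $d,r,\beta,B$.

### A. Sample Autocovariance

The lag $u\in\Lambda$ occurs for $c_u=\prod_q(N-|u_q|)$ pairs in $\Omega$. For a centered stationary field $Y$, an unbiased estimate of $R[u]$ is
$$\widehat R[u]=\frac1{c_u}\sum_{i,j\in\Omega:\ i-j=u}Y[i]Y[j].$$
If $f$ is even and supported in $\Lambda$, then $f\cdot\widehat R=Y^TA_fY$, where $A_f[i,j]=f[i-j]/c_{i-j}$. We set
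$$\|f\|_*^2=\|A_f\|_F^2=\sum_uf[u]^2/c_u .$$

Two choices of $f$ will be used. The periodogram is $w_\xi\cdot\widehat R$, with $w_\xi[u]=c_ue_\xi[u]/p$. Its mean $w_\xi\cdot R$ is the *windowed spectrum*. As a function of $\xi$, it is in linear bijection with the covariance matrix $T(R)=(R[i-j])_{i,j\in\Omega}$. The second choice is the truncation $e^m_\xi$ of $e_\xi$ to $|u|\le m$. For $1\le m\le N/8$,
$$\|w_\xi\|_\infty\le1,\qquad\|w_\xi\|_*\le1,\qquad\|e_\xi^m\|_*^2\le Cm^d/p. \tag{2}$$

**Lemma 1.** *Let the entries of $W,W'$ be jointly independent, with mean $0$, variance $1$ and fourth moment at most $B$. Then $\operatorname{Var}(W^TMW)\le C\|M\|_F^2$ and $\|W^TMW'\|_4\le C\|M\|_F$. If $M$ has zero diagonal, then also $\|W^TMW\|_4\le C\|M\|_F$.*

*Proof.* The variables $W_i^2-1$ and $W_iW_j$, $i<j$, are orthogonal, which gives the first bound. Expanding the fourth power gives $\mathbb E(b\cdot W)^4\le C(b\cdot b)^2$. Applying this twice, with Minkowski's inequality,
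$$\|W^TMW'\|_4^2\le C\sum_i\|(MW')_i\|_4^2\le C\|M\|_F^2.$$
A form with zero diagonal is four times the average of $\sum_{i\in I,j\notin I}M_{ij}W_iW_j$ over a uniformly random set $I$. So the third bound follows from the second. ∎

We also need a form of the von Bahr–Esseen inequality [8]. If the $U_s$ are i.i.d. and centered in a Hilbert space, symmetrization bounds $\mathbb E\|\sum_sU_s\|$ by $2\mathbb E(\sum_s\|U_s\|^2)^{1/2}$. Since the $\ell^2$ norm is at most the $\ell^{4/3}$ norm,
$$\mathbb E\Big\|\frac1n\sum_{s=1}^nU_s\Big\|\le2n^{-1/4}\big(\mathbb E\|U_1\|^{4/3}\big)^{3/4}. \tag{3}$$

### B. An Exact Correction for Products

Equip arrays on $\Lambda^2$ with the inner product $\langle H,H'\rangle_c=\sum c_uc_vH[u,v]H'[u,v]$. Define $(JH)[u,v]=H[u,-v]$ and
$$(GH)[u,v]=\frac1{c_uc_v}\sum_{i-j=u}\ \sum_{k-l=v}H[k-j,i-l],\qquad\mathcal A=I+G+JGJ,$$
where $i,j,k,l\in\Omega$. For Gaussian $Y$, Isserlis' formula reads
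$$\mathbb E[\widehat R\otimes\widehat R]=\mathcal A(R\otimes R). \tag{4}$$
Exact formulas of this kind are known; see [9] for lattice fields. The new point is that (4) can be inverted stably at every window size.

**Lemma 2.** *For all $N\ge3$ and $d\ge1$, the operator $\mathcal A$ is self-adjoint and $\frac17I\preceq\mathcal A\preceq3I$.*

*Proof.* The operator $G$ is a Markov kernel. It is self-adjoint, since exchanging $i$ and $k$ is an involution of $\Omega^4$. We show that its spectrum lies in $[-3/7,3/7]\cup\{1\}$. This suffices because $J$ is an isometric involution. That set is closed under products and $G$ is a $d$-fold tensor power, so we may take $d=1$. We bound the eigenvalues by contraction of a Lipschitz seminorm, a standard method for Markov chains [10, Ch. 13].

The chain preserves $u+v$. Fix this sum, and put $\sigma=|u+v|/2$ and $t=|u-v|/2$. The smaller and larger of $c_u,c_v$ are
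$$a=N-\sigma-t,\qquad b=N-|\sigma-t|.$$
After one step, the half-difference of the lags is $y=(k+l)/2-(i+j)/2$. This is a difference of independent uniform variables on centered unit grids of $a$ and $b$ points. It has probability mass $\min(a,z)/(ab)$ at each point where $z=(a+b)/2-|y|$ is a positive integer. Thus an eigenfunction with nonzero eigenvalue depends only on $t$.

Let $U$ be uniform on the grid of $b$ points and let $|x|\le(b-1)/2$. Then $\mathbb E|U-x|$ equals $b/4+(x^2-1/4)/b$ if $x$ is on the grid, and $b/4+x^2/b$ if $x$ is midway between grid points. Averaging over the other grid gives
$$\mu(t):=\mathbb E|y|=\frac b4+\frac{a^2-e}{12b},\qquad e=\begin{cases}4&\text{if }2\sigma\text{ is even},\\1&\text{if }2\sigma\text{ is odd}.\end{cases}$$

Now compare adjacent states $t$ and $t+1$, so that $a\ge2$.

- If $t<\sigma$, then $(a,b)$ becomes $(a-1,b+1)$. The likelihood ratio is proportional to $\min(a-1,z)/\min(a,z)$, so $|y|$ increases stochastically. Since $a^2\ge e$, we have $0\le\mu(t+1)-\mu(t)\le1/4$.
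- If $t\ge\sigma$, then $(a,b)$ becomes $(a-1,b-1)$. The likelihood ratio is proportional to $1-1/\min(a,z)$, so $|y|$ decreases stochastically. Since $b-a=2\sigma$,
$$0\le\mu(t)-\mu(t+1)=\frac13+\frac{e-4\sigma^2}{12b(b-1)}. \tag{5}$$

Write $\nabla\phi(t)=\phi(t+1)-\phi(t)$, and let $\ell$ be strictly increasing. If $|\nabla\phi|\le\nabla\ell$, then $\ell\pm\phi$ are nondecreasing, and stochastic ordering gives $|\nabla G\phi|\le|\nabla G\ell|$. It is therefore enough to find $\ell$ with $|\nabla G\ell|\le\frac37\nabla\ell$. Every nonconstant eigenfunction then has an eigenvalue of modulus at most $3/7$.

If $\sigma>0$, then $e\le4\sigma^2$, and $\ell(t)=t$ works with the factor $1/3$. If $\sigma=0$, take $\ell(t)=t+\frac16\mathbf 1\{t=N-1\}$. Then
$$G\ell(t)=\mu(t)+\frac1{3N^2}\mathbf 1\{t=0\}.$$
On the last edge, $t=N-2\ge1$ and $b=2$, so (5) gives the ratio $(1/2)/(7/6)=3/7$. On every other edge $b\ge3$, and the ratio is at most $7/18+1/27<3/7$. ∎

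Thus $\mathcal A^{-1}(\widehat R\otimes\widehat R)$ is unbiased for $R\otimes R$. The next lemma shows that the correction changes only the second-order part of the noise.

**Lemma 3.** *Let $Y$ be Gaussian with $\|R\|_{(0)}\le L$, let $N\ge3$, and put $\zeta=\widehat R-R$. For even $f,g$ supported in $\Lambda$,*
$$\big(\mathcal A^{-1}(\widehat R\otimes\widehat R)\big)(f,g)=(f\cdot R)(g\cdot R)+(f\cdot R)(g\cdot\zeta)+(g\cdot R)(f\cdot\zeta)+\rho,$$
*where $\mathbb E\rho=0$ and $\|\rho\|_2\le CL^2\|f\|_*\|g\|_*$.*

*Proof.* Put $F[u,v]=f[u]g[v]/(c_uc_v)$ and $H=\mathcal A^{-1}F$. The left side equals
$$\sum_{i,j,k,l}H[i-j,k-l]\,Y[i]Y[j]Y[k]Y[l].$$
By Lemma 2, its coefficient tensor has Frobenius norm $\|H\|_c\le7\|f\|_*\|g\|_*$. Let $T=T(R)$, so that $\|T\|\le L$. Wick's expansion [11, Ch. 3] and (4) write this quartic form as
$$(f\cdot R)(g\cdot R)+\big(Y^TDY-\operatorname{tr}DT\big)+q,\qquad\mathbb Eq=0,\quad\|q\|_2\le\sqrt{24}\,L^2\|H\|_c.$$
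Here $D$ is the symmetrized sum of the six contractions of the tensor with $T$.

Differentiate the identity $\langle H,\mathcal A(R\otimes R)\rangle_c=(f\cdot R)(g\cdot R)$ in an even direction $R'$. This gives $\operatorname{tr}DT(R')=\operatorname{tr}D_0T(R')$, where
$$D_0=(f\cdot R)A_g+(g\cdot R)A_f.$$
So $D_0$ is the orthogonal projection of $D$ onto the space of matrices $T(R')$. It produces the two linear terms of the lemma. After symmetrization, the contractions over $(i,j)$ and $(k,l)$ belong to that space. Hence $\|D-D_0\|_F$ is at most the sum of the norms of the other four contractions. Up to sign changes in the arguments of $H$, each of these is $\sum_zR[z]E_zH$, where
$$(E_zH)[i,l]=\sum_{j,k\in\Omega:\ j-k=z}H[i-j,k-l].$$
It remains to prove $\|E_zH\|_F^2\le13^d\|H\|_c^2$. The map $E_z$ is a tensor product, so we take $d=1$.

By duality, we must show $\sum_{u,v}\Gamma_{uv}^2/(c_uc_v)\le13\|M\|_F^2$ for every matrix $M$. Here $\Gamma_{uv}$ sums $M[i,l]$ over the quadruples with successive differences $u,z,v$. Fix $h=u+z+v$, and put $x_i=M[i,i-h]$ on the interval $I=\Omega\cap(\Omega+h)$. Let $I'=\Omega\cap(\Omega+z)$. Then $\Gamma_{uv}$ is the sum of $x$ over $I\cap(I'+u)$, a set of at most $\min(c_u,c_v)$ points. There are three kinds of nonzero terms.

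- If $I'+u\subset I$, each $i$ is covered at most $\#I'$ times. By Cauchy–Schwarz these terms total at most $\sum x_i^2$.
- If $I\subset I'+u$, then $c_u,c_v\ge\#I$. Use $2/(c_uc_v)\le c_u^{-2}+c_v^{-2}$ and the fact that $c_u$ takes each value at most twice. These terms total at most $\#I\sum x_i^2\cdot2\sum_{k\ge\#I}k^{-2}\le4\sum x_i^2$.
- Otherwise, the intersections are distinct initial or final segments of $I$. Hardy's inequality, $\sum_k(k^{-1}\sum_{i\le k}x_i)^2\le4\sum x_i^2$, bounds these terms by $8\sum x_i^2$.

Summing over $h$ completes the proof. ∎

## III. Power Spectrum Factor Analysis

### A. Problem Setup

We observe $n\ge2$ independent copies $X_1,\dots,X_n$ of (1) on $\Omega$. The sources are $(\beta,B)$-linear and are independent of each other and of $a=(a_1,\dots,a_r)$. The coefficients may be dependent. They satisfy
$$\mathbb Ea_l^2\le B,\qquad\|a_l^2-\mathbb Ea_l^2\|_4\le\tau,\qquad0<\tau\le1.$$
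The parameter $\tau$ measures the strength of the factors. Up to scaling, $\beta=1/2$ and $\tau=1$ give the setting of [1]. We have made explicit the independent innovations and the eighth moments of $a$ on which the argument there relies.

Given its coefficients $a_s$, the field $X_s$ has autocovariance $R_s=\sum_la_{s,l}^2R_{Z_l}$ and spectrum $P_s(\xi)=e_\xi\cdot R_s$. A bar denotes an average over $s$. Define
$$K=\operatorname{Cov}(R_s),\qquad S=\frac1{n-1}\sum_s(R_s-\bar R)\otimes(R_s-\bar R).$$
The covariances of the spectra and of the windowed spectra are
$$\Sigma(\xi,\eta)=K(e_\xi,e_\eta),\qquad\Sigma^{(N)}(\xi,\eta)=K(w_\xi,w_\eta).$$

The unobserved array $S$ serves as an oracle. Its range lies in the span of the $R_{Z_l}$. It is a fixed linear image of the $r\times r$ sample covariance of the vectors $(a_{s,l}^2)_l$, so
$$\mathbb ES=K,\qquad\Big\|\sup_{\|f\|_\infty,\|g\|_\infty\le1}|(S-K)(f,g)|\Big\|_2\le C\tau^2n^{-1/2}. \tag{6}$$
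The decay of the $R_{Z_l}$ gives
$$\mathbb E|S(e_\xi-e_\xi^m,g)|\le C\tau^2m^{-\beta}\|g\|_\infty. \tag{7}$$

### B. Covariance Estimation

Our first estimator uses the exact correction:
$$\widehat K=\frac1n\sum_s\mathcal A^{-1}(\widehat R_s\otimes\widehat R_s)-\frac1{n(n-1)}\sum_{s\ne t}\widehat R_s\otimes\widehat R_t.$$
The second is designed for non-Gaussian sources. For $N\ge8$, let $\widehat R'_s$ and $\widehat R''_s$ be the sample autocovariances on two cubes of side $\lfloor N/3\rfloor$ in opposite corners of $\Omega$. On lags of size at most $N/8$, put
$$\widetilde K=\frac1n\sum_s\widehat R'_s\otimes\widehat R''_s-\frac1{n(n-1)}\sum_{s\ne t}\widehat R'_s\otimes\widehat R''_t.$$
Multiplying two independent measurements of each subject is a known way to cancel noise bias [12]. Here the two measurements are dependent, and their product need not have finite variance.

**Lemma 4.** *For even $f,g$ supported in $\Lambda$, put*
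$$b(f,g)=n^{-1/2}\big(\tau\|f\|_\infty\|g\|_*+\tau\|f\|_*\|g\|_\infty+\|f\|_*\|g\|_*\big).$$
*For Gaussian sources and $N\ge3$, we have $\mathbb E\widehat K=K$ on $\Lambda^2$ and $\|(\widehat K-S)(f,g)\|_2\le Cb(f,g)$. For arbitrary sources, $N\ge8$, and $f,g$ supported in $|u|\le N/8$,*
$$\mathbb E|(\widetilde K-S)(f,g)|\le Cb(f,g)+CN^{-2\beta}\|f\|_*\|g\|_*.$$

*Proof.* Put $x_s=f\cdot R_s$ and $y_s=g\cdot R_s$. Let $\epsilon_s,\epsilon'_s$ be the errors of their sample versions, taken on the whole window for $\widehat K$ and on the two cubes for $\widetilde K$. In both cases the difference from $S(f,g)$ is
$$\frac1{n-1}\sum_s\big[(x_s-\bar x)\epsilon'_s+(y_s-\bar y)\epsilon_s\big]-\frac1{n(n-1)}\sum_{s\ne t}\epsilon_s\epsilon_t'+\frac1n\sum_s\rho_s. \tag{8}$$
For $\widehat K$, the remainder $\rho_s$ comes from Lemma 3, applied conditionally on $a_s$. For $\widetilde K$, it is $\epsilon_s\epsilon_s'$.

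Stack the innovations of all sources to write $X=\Psi W$, with $\|\Psi\|\le C|a|$. On either cube, a lag of size at most $N/8$ occurs at least $8^{-d}c_u$ times. By Lemma 1, $\epsilon_s$ is therefore conditionally centered with variance at most $C|a_s|^4\|f\|_*^2$, and likewise $\epsilon_s'$. Also $\|x_s-\bar x\|_4\le C\tau\|f\|_\infty$ and $\mathbb E|a|^8\le C$. Conditional independence now bounds the first two sums of (8) by $Cb(f,g)$ in $L^2$. For $\widehat K$, Lemma 3 gives the same bound for the third sum, and all three are centered.

For $\widetilde K$, split the innovation sites by whether their first coordinate exceeds $N/2$. Each cube is at distance at least $N/6$ from the opposite half-space. The block of $\Psi$ that links them has norm at most $C|a|N^{-\beta}$. Write $\epsilon=\epsilon^0+\epsilon^1+\epsilon^2$, where $\epsilon^j$ is the centered part of the quadratic form that has degree $j$ in the opposite innovations. Given $a$, Lemma 1 bounds $\epsilon^j$ by $C|a|^2N^{-j\beta}\|f\|_*$ in $L^2$, and also in $L^4$ when $j=1$. Decompose $\epsilon'$ in the same way.

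Up to the factor $C\|f\|_*\|g\|_*$, the products contribute to $\mathbb E|n^{-1}\sum\rho_s|$ as follows.

- The factors of $\epsilon^0\epsilon'^0$ are conditionally independent and centered, so it contributes $n^{-1/2}$.
- The products $\epsilon^0\epsilon'^1$ and $\epsilon^1\epsilon'^0$ are linear in one half of the innovations, hence centered. By Hölder's inequality and (3), they contribute $n^{-1/4}N^{-\beta}\le n^{-1/2}+N^{-2\beta}$.
- The remaining products contribute $N^{-2\beta}$ by Cauchy–Schwarz. ∎

We can now estimate the covariance at the full resolution of the window. Set $\widehat\Sigma^{(N)}(\xi,\eta)=\widehat K(w_\xi,w_\eta)$.

**Theorem 1.** *Let $\beta\ge0$, $n\ge2$ and $N\ge3$.*

*(a) For Gaussian sources, $\widehat\Sigma^{(N)}$ is unbiased and*
$$\sup_{\xi,\eta}\big\|\widehat\Sigma^{(N)}(\xi,\eta)-\Sigma^{(N)}(\xi,\eta)\big\|_2\le Cn^{-1/2}.$$

*(b) For arbitrary sources,*
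$$\mathbb E\big\|\widehat\Sigma^{(N)}-\Sigma^{(N)}\big\|_{L^2(d\xi\,d\eta)}\le C(n^{-1/2}+N^{-d}).$$

*Proof.* Part (a) follows from Lemma 4, (2) and (6).

For (b), give sequences on $\Lambda$ the norm $|x|_w^2=p^{-1}\sum c_ux[u]^2$, and measure arrays in the corresponding tensor norm $\|H\|_c/p$. By Parseval's identity, this norm dominates the $L^2$ norm of $H(w_\xi,w_\eta)$. Write $\widehat R=Q+D$, where
$$D[u]=\sum_t(W_t^2-1)b_t[u],\qquad b_t[u]=c_u^{-1}\sum_{i-j=u}\Psi_{it}\Psi_{jt}.$$
Put $\varrho[i-j]=\sum_t|\Psi_{it}\Psi_{jt}|$, so that $\|\varrho\|_{(0)}\le C|a|^2$. By translation invariance, $\sum_t|b_t[u]|\le\varrho[u]$ and $|b_t[u]|\le\varrho[u]/c_u$. Hence $\mathbb E|D|_w^2\le C/p$.

Next, $Q[u]-R[u]$ is a quadratic form in $W$ with zero diagonal and Frobenius norm at most $C|a|^2c_u^{-1/2}$. Lemma 1, Minkowski's inequality and $\#\Lambda\le2^dp$ give $\mathbb E|Q|_w^4\le C$.

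It follows that, in expected norm, the average of $Q_s\otimes Q_s$ is within $Cn^{-1/2}$ of its mean, and the average of $D_s\otimes D_s$ is at most $C/p$. The cross terms are centered, so (3) bounds their averages by $Cn^{-1/4}p^{-1/2}\le C(n^{-1/2}+p^{-1})$.

The mean $\mathbb E[Q\otimes Q]$ is unchanged if the innovations are replaced by Gaussian ones. By (4), it is therefore within $C/p$ of $\mathcal A\,\mathbb E[R_s\otimes R_s]$. By Lemma 2, the first term of $\widehat K$ estimates $\mathbb E[R_s\otimes R_s]$ with expected error at most $C(n^{-1/2}+p^{-1})$. The second term is a U-statistic with mean $\mathbb ER_s\otimes\mathbb ER_s$. Its error is at most $Cn^{-1/2}$, because $\mathbb E|\widehat R|_w^2\le C$. ∎

Theorem 1 needs only summable kernels. In the Gaussian case it gives consistency at a fixed window size, which the estimator of [1] lacks in general. Indeed, let $F_1,F_2$ be the normalized Fourier coefficients of $X$ at two distinct frequencies of the grid used there. As $n\to\infty$, that estimator exceeds $\Sigma^{(N)}$ by the mean of $|\mathbb E(F_1\overline{F_2}\mid a)|^2+|\mathbb E(F_1F_2\mid a)|^2$.

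We turn to the unwindowed spectra. For $\beta>0$, put
$$\theta=\frac{2\beta}{2\beta+d},\qquad\delta=(np)^{-\theta/2}+N^{-\beta}.$$
With $m=\lfloor\min\{N/8,(np)^{1/(2\beta+d)}\}\rfloor$, define $\widetilde\mu(\xi)=n^{-1}\sum_se_\xi^m\cdot\widehat R_s$ and $\widetilde\Sigma(\xi,\eta)=\widetilde K(e_\xi^m,e_\eta^m)$.

**Theorem 2.** *For arbitrary sources, $\beta>0$, $N\ge8$, and all $\xi,\eta$,*
$$\mathbb E|\widetilde\mu(\xi)-\bar P(\xi)|+\mathbb E|\widetilde\Sigma(\xi,\eta)-S(e_\xi,e_\eta)|\le C\delta. \tag{9}$$
*In particular, $\widetilde\mu$ and $\widetilde\Sigma$ estimate $\mathbb EP_s$ and $\Sigma$ with expected pointwise error at most $C(n^{-1/2}+N^{-\beta})$.*

*Proof.* By Lemmas 1 and 4, together with (2) and (7), the left side of (9) is at most $C[(m^d/(np))^{1/2}+N^{-2\beta}+m^{-\beta}]\le C\delta$. For the last claim, use (6) and $\operatorname{Var}\bar P(\xi)\le C/n$. Note also that $(np)^{-\theta/2}=(n^{-1/2})^\theta(N^{-\beta})^{1-\theta}$. ∎

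The last claim with $\beta=1/2$ is the rate of [1]. The stronger statement (9) compares the estimator with an oracle whose range lies exactly in the factor subspace.

### C. Subspace and Projection Estimators

Let $V$ be the span of the source spectra, and let $\Pi(\xi,\eta)$ be the kernel of the orthogonal projection of $L^2$ onto $V$. Assume now that all $r$ factors vary, in the sense that
$$\lambda_r(K)\ge\kappa\tau^2, \tag{10}$$
where $K$ acts on $\ell^2(\mathbb Z^d)$. Constants may depend on $\kappa>0$, but never on $\tau$. Set $\gamma=0$ if the sources are known to be Gaussian and $\gamma=1$ otherwise. Define
$$\varepsilon_\gamma=\frac1{\tau\sqrt{np}}+\frac{n^{-1/2}+\gamma N^{-2\beta}}{\tau^2p},\qquad\Delta_\gamma=\min\{1,\ \varepsilon_\gamma^\theta+N^{-\beta}\}.$$

The estimators below resolve one argument of the covariance finely and use a fixed number of lags in the other. They are a form of Nyström reconstruction [13]. A related one-sided use of a pilot eigenspace appears in [14].

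**Theorem 3.** *Let $\beta>0$ and $0<\alpha<1$. There is a constant $C$, depending also on $\alpha$, such that for $n,N\ge C$ there are estimators with the following property. For each model satisfying (10) and each $\xi,\eta,s$, with probability at least $1-\alpha$,*
$$|\widehat\Pi(\xi,\eta)-\Pi(\xi,\eta)|\le C\Delta_\gamma, \tag{11}$$
$$|\widehat\Sigma(\xi,\eta)-\Sigma(\xi,\eta)|\le C\tau^2(n^{-1/2}+\Delta_\gamma), \tag{12}$$
$$|\widehat P_s(\xi)-P_s(\xi)|\le C\big(\min\{\tau,N^{-d/2}\}+\delta\big). \tag{13}$$

*Proof.* Write $\varepsilon=\varepsilon_\gamma$ and $\Delta=\Delta_\gamma$. We have $|\Sigma|\le C\tau^2$, and (10) gives $\Pi(\xi,\xi)\le\Sigma(\xi,\xi)/(\kappa\tau^2)\le C$. If $\varepsilon$ exceeds a small constant $c_*$, the zero estimators therefore satisfy (11) and (12). Assume $\varepsilon\le c_*$.

*Construction.* Let $\check K$ be $\widehat K$ if $\gamma=0$ and $\widetilde K$ otherwise. Let $\mathcal E$ be the space of even sequences supported in $|u|\le m_0$, and let a subscript $0$ denote compression to $\mathcal E$. Since $\|K-K_0\|\le C\tau^2m_0^{-\beta}$, a constant $m_0$ ensures $\lambda_r(K_0)\ge\kappa\tau^2/2$.

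Take leading orthonormal eigenvectors $v_1,\dots,v_r$ of the symmetric part of $\tau^{-2}\check K_0$. Let $\widehat M$ be the diagonal matrix of their eigenvalues. With $m=\lfloor\min\{N/8,\varepsilon^{-2/(2\beta+d)}\}\rfloor$, put
$$\widehat\phi_j(\xi)=\tau^{-2}\check K(e_\xi^m,v_j),$$
clipped to $[-C_0,C_0]$ for a large constant $C_0$. Let $\widehat\Gamma=\int\widehat\phi\,\widehat\phi^T$, and define
$$\widehat\Pi(\xi,\eta)=\widehat\phi(\xi)^T\widehat\Gamma^{-1}\widehat\phi(\eta),\qquad\widehat\Sigma(\xi,\eta)=\tau^2\widehat\phi(\xi)^T\widehat M^{-1}\widehat\phi(\eta).$$
The inverse of a singular matrix is read as zero. The oracle counterparts are $\phi_j(\xi)=\tau^{-2}S(e_\xi,v_j)$, $M_{jk}=\tau^{-2}S(v_j,v_k)$ and $\Gamma=\int\phi\phi^T$.

*A good event.* Let $g$ run over a fixed orthonormal basis of $\mathcal E$, and set
$$E(\xi)=\tau^{-2}\sum_g|\check K(e_\xi^m,g)-S(e_\xi,g)|.$$
Since $\|g\|_*\le Cp^{-1/2}$, Lemma 4, (2) and (7) give
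$$\mathbb E\|\check K_0-S_0\|\le C\tau^2\varepsilon,\qquad\mathbb EE(\xi)\le C(\varepsilon m^{d/2}+m^{-\beta})\le C\Delta.$$
By Markov's inequality, the following hold together with probability at least $1-\alpha/2$:

- the supremum in (6) is at most $C\tau^2n^{-1/2}$;
- $\|\check K_0-S_0\|\le C\tau^2\varepsilon$;
- $E(\xi)+E(\eta)+\int E\le C\Delta$.

Work on this event, with $n,N$ large and $c_*$ small. Weyl's inequality gives $\widehat M\succeq(\kappa/4)I$. Also $\|\widehat M-M\|\le C\varepsilon\le C\Delta$, so $M\succeq(\kappa/8)I$. We have $|\phi_j|\le C_0$ everywhere, and hence $|\widehat\phi_j-\phi_j|\le E$ and $\|\widehat\Gamma-\Gamma\|\le C\Delta$. Bessel's inequality gives $\Gamma\succeq M^2$. All four matrices therefore have bounded inverses.

*Subspace and covariance.* Each $\phi_j$ lies in $V$, and they form a basis because $M$ is invertible. Thus $\Pi(\xi,\eta)=\phi(\xi)^T\Gamma^{-1}\phi(\eta)$, which proves (11). For any $R$ in the span of the $R_{Z_l}$,
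$$e_\xi\cdot R=\phi(\xi)^TM^{-1}(v_j\cdot R)_{j\le r}, \tag{14}$$
as one checks on the basis $Sv_1,\dots,Sv_r$. Taking $R=Se_\eta$ gives $S(e_\xi,e_\eta)=\tau^2\phi(\xi)^TM^{-1}\phi(\eta)$. Together with the bound on $S-K$, this proves (12).

*Individual spectra.* If $\tau^2p<1$, take $\widehat P_s=\widetilde\mu$. By Theorem 2, its expected error is at most $C(\tau+\delta)$.

Otherwise $\varepsilon\le2n^{-1/2}+N^{-2\beta}\le c_*$, so the construction above applies. Let $z_j=v_j\cdot(R_s-\bar R)$, and define $\widehat z_j$ in the same way from the sample autocovariances. Put
$$\widehat P_s(\xi)=\widetilde\mu(\xi)+\widehat\phi(\xi)^T\widehat M^{-1}\widehat z.$$
Expanding $v_j$ in the fixed basis of $\mathcal E$ gives $\mathbb E|z|\le C\tau$ and $\mathbb E|\widehat z-z|\le Cp^{-1/2}$. By (9), (14) and Markov's inequality, the error is at most $C(\delta+\tau\Delta+p^{-1/2})$ outside a further event of probability $\alpha/2$. Finally,
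$$\tau\varepsilon^\theta\le(\tau\varepsilon)^\theta\le\big(2(np)^{-1/2}+N^{-2\beta-d/2}\big)^\theta\le C\delta,$$
which gives (13). ∎

For fixed $\tau$, the subspace bound (11) is of order $\delta$. It tends to zero as $N\to\infty$, even if $n$ stays fixed. For Gaussian sources and $N\to\infty$, it tends to zero as soon as $\tau^2\gg n^{-1/2}N^{-d}$. By comparison, the error bound of [1] is smaller than the covariance itself only when $\tau^2\gg n^{-1/2}+N^{-1/2}$. The form of $\varepsilon_0$ parallels the reconstruction error found for independently sampled curves in [7].

## IV. Lower Bounds

**Theorem 4.** *Let $r\ge2$ and $\beta>0$, and let $\kappa$ be sufficiently small in terms of $r$ and $\beta$. There is $c>0$ such that the following holds for all $n\ge2$, $N\ge r$ and $0<\tau\le1$. Any estimator of $\Pi(0,0)$, $\Sigma(0,0)$ or $P_s(0)$ has error at least*
$$c\Delta_0,\qquad c\tau^2(n^{-1/2}+\Delta_0),\qquad c\big(\min\{\tau,N^{-d/2}\}+\delta\big),$$
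*respectively, with probability at least $1/4$ under some model satisfying (10). That model has Gaussian sources and independent coefficients.*

*Proof.* We use Le Cam's two-point method [15, Ch. 2]. If two data laws have Kullback–Leibler divergence at most $1/2$, then under one of them the error is at least half the separation of the targets with probability at least $1/4$. It suffices to treat each summand separately. We also use that centered Gaussian laws satisfy $\mathrm{KL}\le C\|T-T'\|_F^2$ when their covariances $T,T'$ have eigenvalues in a fixed compact subset of $(0,\infty)$.

*The base model.* Let $a_l^2=1+\tau\sigma_l/2$, with the $\sigma_l$ independent and uniform on $\{-1,0,1\}$. With $c_0=r^{-\beta}/4$, take
$$P_{Z_1}=1,\qquad P_{Z_l}(\xi)=1+c_0\cos2\pi(l-1)\xi_1\quad(2\le l\le r).$$
Given $\varepsilon>0$ and a small constant $c_1$, put
$$m=\min\big\{N,\max(r,\lceil\varepsilon^{-2/(2\beta+d)}\rceil)\big\},\qquad h[u]=c_1m^{-\beta-d}\,\mathbf 1\{m\le|u|<2m\},$$
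and let $H(\xi)=e_\xi\cdot h$. Then $\|h\|_{(\beta)}\le1/4$ and $\|T(h)\|_F^2\le p\,(h\cdot h)$. Moreover, $T(h)=0$ if $m=N$. Hence
$$\|T(h)\|_F^2\le Cc_1^2\,p\min\{1,\varepsilon^2\},\qquad H(0)\ge cc_1\min\{1,\varepsilon^\theta+N^{-\beta}\}. \tag{15}$$

We will add $\pm H$ to source spectra. Their Fourier coefficients stay within $1/2$ of those of the constant $1$ in the norm $\|\cdot\|_{(\beta)}$. The binomial series for the square root then supplies kernels of norm at most $2$. The lags $|u|<r$ are unchanged, so (10) holds for small $\kappa$.

*An alternative with the same mean.* Take $\varepsilon=\varepsilon_0$, and replace $P_{Z_1},P_{Z_2}$ by $P_{Z_1}-H,P_{Z_2}+H$. The conditional covariance $T_\sigma$ of a window becomes $T_\sigma+\frac\tau2(\sigma_2-\sigma_1)T(h)$. We claim that the laws $Q,Q'$ of one window satisfy
$$\mathrm{KL}(Q'\|Q)\le C\tau^2\min\{1,\tau^2p\}\,\|T(h)\|_F^2. \tag{16}$$
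If $\tau^2p$ exceeds a small constant, this follows by conditioning on $\sigma$.

Otherwise, whiten the data by $T_*=(\mathbb ET_\sigma^{-1})^{-1}$, and denote the resulting conditional covariances by $I+A_\sigma$ and $I+A'_\sigma$. Both $T_\sigma$ and $T_*$ lie between $(1\pm\tau/2)\mathbb ET_\sigma$. Therefore
$$\|A_\sigma\|_F,\ \|A'_\sigma\|_F\le C\tau\sqrt p\le\tfrac12,\qquad\|A'_\sigma-A_\sigma\|_F\le C\tau\|T(h)\|_F.$$
By construction, $\mathbb EA'_\sigma=\mathbb EA_\sigma$ and $\mathbb E(I+A_\sigma)^{-1}=I$.

Let $L_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\mathcal N(0,I)$. The quadratic part of $\mathbb E_\sigma\log L_{A_\sigma}$ vanishes. Jensen's inequality and $\log(1+x)=1-(1+x)^{-1}+O(x^2)$ then give the pointwise bound
$$\mathbb E_\sigma L_{A_\sigma}\ge\exp\big(-\tfrac12\mathbb E\log\det(I+A_\sigma)\big)\ge c.$$

The Hermite expansion of $L_A$ is $\sum_{k\ge0}I_{2k}(A^{\otimes k})/(2^kk!)$, where $I_{2k}(F)$ is the Wick polynomial with coefficient tensor $F$. Indeed, both sides integrate against $e^{t\cdot x-t\cdot t/2}$ to give $e^{t^TAt/2}$. We have $\|I_{2k}(F)\|_2\le\sqrt{(2k)!}\,\|F\|_F\le2^kk!\,\|F\|_F$. In the difference of the two mixtures, the terms $k=0,1$ cancel. Thus, under $\mathcal N(0,I)$,
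$$\|\mathbb E_\sigma(L_{A'_\sigma}-L_{A_\sigma})\|_2\le C\tau\|T(h)\|_F\sum_{k\ge2}k(C\tau\sqrt p)^{k-1}\le C\tau^2\sqrt p\,\|T(h)\|_F.$$
Since $\mathrm{KL}\le\chi^2$, this proves (16). By (15) and the definition of $\varepsilon_0$, the divergence for $n$ windows is at most $Cc_1^2\le1/2$.

*Separation of the subspaces.* In the base model,
$$k(\xi):=\Pi(\xi,0)=1+2\sum_{j=1}^{r-1}\cos2\pi j\xi_1,\qquad\|k\|_{L^2}^2=k(0).$$
Expressing $k$ through the source spectra shows that the alternative subspace contains $k+\ell H$, with $\ell=2r/c_0-1$. We have $H\perp k$ and $\|H\|_{L^2}\le H(0)$. Put $x=\ell H(0)$, which is at most $1$ for small $c_1$. The value $\Pi'(0,0)$ is the maximum of $P(0)^2/\|P\|_{L^2}^2$ over the alternative subspace. So
$$\Pi'(0,0)\ge\frac{(k(0)+x)^2}{k(0)+x^2}\ge\Pi(0,0)+x.$$
By (15), this gives the lower bound $c\Delta_0$.

*Separation of the covariances.* Here $\Sigma(0,0)=\frac{\tau^2}6\sum_lP_{Z_l}(0)^2$. The alternative increases it by at least $\tau^2c_0H(0)/3\ge c\tau^2\Delta_0$. For the other summand, keep the base spectra and raise each probability $\mathbb P(\sigma_1=\pm1)$ by $c_1n^{-1/2}$. The total divergence is at most $Cc_1^2$, and $\Sigma(0,0)$ changes by $c_1\tau^2n^{-1/2}/2$.

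*Individual spectra.* Take $\varepsilon=(np)^{-1/2}$, add $H$ to $P_{Z_1}$ alone, and reveal all coefficients to the estimator. By (15), the total divergence is at most $Cc_1^2$. The target $P_s(0)$ changes by at least $H(0)/2\ge c\delta$.

Finally, keep the base spectra and add $\omega\nu$ to $a_1^2$, where $\nu$ is an independent fair bit and $\omega=c_1\min\{\tau,p^{-1/2}\}$. This model also satisfies our assumptions. Reveal all the $\sigma$'s and all bits except that of signal $s$. The two values of the remaining bit give data laws with divergence at most $Cp\omega^2\le Cc_1^2$. They give values of $P_s(0)$ that differ by $\omega$. ∎

For Gaussian sources, all three rates of Theorem 3 are therefore minimax for every $\tau$. For general sources, (13) is minimax for every $\tau$. So are (11) and (12) whenever $\tau^2\ge N^{-\beta-d/2}$ or $n\le N^{4\beta}$, since then $\Delta_1\le C\Delta_0$.

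## V. Conclusion

The bias in products of sample autocovariances of a Gaussian field can be removed exactly, by an operator whose condition number does not grow with the window or the dimension. This yields root-$n$ estimation of the covariance of windowed spectra from windows of any side $N\ge3$. For the unwindowed spectra, we have given matching upper and lower bounds for the covariance, the subspace and the individual spectra.

Two questions remain open. The estimator of Theorem 1 has no tuning parameter, but that of Theorem 2 uses $\beta$ and those of Theorem 3 use all the class parameters; we have not studied adaptation. We also do not know whether the extra term in $\varepsilon_1$ is necessary for non-Gaussian sources when $\tau^2<N^{-\beta-d/2}$ and $n>N^{4\beta}$.
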